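# A dimension-free trade-off between delay and noise in data-driven fault identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of actuator faults in discrete-time linear time-invariant systems with unknown disturbances, when both the historical input/state/output data and the online signals carry bounded noise. We replace the usual rank test by a margin $\delta$, which is positive exactly when the plant is strong\* detectable with respect to faults and disturbances together. In normalised units, with a known number of disturbances, bounded states and a noise level $\varepsilon$ below a constant multiple of $\delta^3$, we determine the smallest error that this margin guarantees with a given delay. The result is a worst case over plants. It is tight up to factors polynomial in $1/\delta$ and does not depend on any dimension. Up to such factors, the error is at the noise level beyond a critical delay of order $\min\{\delta^{-1}\sqrt{\ln(1/\varepsilon)},\,\delta^{-2}\}$. For shorter delays, the noise is amplified by an explicit exponential factor governed by the binary entropy function. A linear filter computed from the data attains the bound, and an explicit family of plants shows that no estimator can improve on it, even with the exact model. With exact data and a margin that excludes all invariant zeros, an analogous result holds for dead-beat filters and unbounded disturbances.

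## I. Introduction

Fault diagnosis schemes computed directly from recorded data have a long history [2]. More recently, exact data-based conditions have been found for unknown-input observers (UIOs) [3], [4], structural properties [5], input reconstruction [6] and dead-beat observers [7]. Fattore and Valcher [1] showed that two rank tests on noise-free data decide whether a dead-beat UIO can identify every actuator fault one step after it occurs. They suggest thresholds and least squares as the way to handle noise.

A rank test does not say how much noise can be tolerated. What one can measure on noisy data is the *margin* $\delta$ by which such a test is passed. We ask what accuracy, and what delay, this margin guarantees.

Let $N$ be an integer with $\delta^2\ge 1/N$. In normalised units, let the state be bounded by one, and let $\varepsilon\le N^{-3/2}/32$ be the noise level in the data and in the online signals. Our main result, Theorem 6, shows that the best error that can be guaranteed with delay $\tau$ for all such plants is

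$$\varepsilon\, e^{\phi(\tau^*-\tau)},$$

up to factors polynomial in $N$. Here $\phi$ is an explicit entropy function, which vanishes for $t\le0$ and is comparable to $t^2/N$ on $[0,N/2]$. The critical delay $\tau^*$ is comparable to $\min\{\sqrt{N\ln(1/\varepsilon)},N/2\}$.

This goes beyond [1] in three ways. First, both the test and the design work with noisy data, and the guarantees do not depend on the numbers of states, actuators, sensors or disturbances. Second, one-step identification can be exponentially fragile. Data of accuracy proportional to $\delta$ certify that the test is passed, yet one-step identification can require accuracy of about $2^{-1/(2\delta^2)}$. Third, delay always removes this exponential loss, and we determine how much delay is needed in the worst case. Theorem 4 gives the corresponding result for dead-beat filters, exact data and unbounded disturbances.

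Receding-horizon fault estimators have been designed from noisy data in [8]. Our filter has that familiar structure, and its guarantees come from the choice of weights. Delay is a known remedy for unstable zeros [9], but our plants have none. The margin is an analogue of the distance to uncontrollability [10]. Tsiamis and Pappas [11] used that distance to bound the inverse controllability Gramian, with the controllability index in the exponent. We are not aware of a dimension-free law relating margin, delay and noise. The computation in our key lemma comes from the theory of positive Hermitian forms [12], and in the dead-beat case it is a dual form of [13, Theorem 2]. Our worst-case plant rests on a special case of Bombieri's inequality [14]. We prove the versions that we need.

Section II defines the margin and states the problem. Section III constructs the filter and the worst-case plant, and settles the dead-beat case. Section IV treats noisy data and gives the main theorem, an algorithm and an example. Section V discusses limitations. The key lemma is proved in the Appendix.

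**Notation.** Vector norms are Euclidean and matrix norms are spectral. We write $(x,x')$ for a stacked vector, $\mathbf e_i$ for a canonical vector, $X^\dagger$ for the Moore–Penrose inverse and $\sigma_i(X)$ for the $i$-th largest singular value. FCR means full column rank. Throughout, $N\ge8$ is an integer. We write $a\preceq b$ if $a\le N^{K}b$ for an *absolute* constant $K$, and $a\asymp b$ if $a\preceq b\preceq a$.

## II. Fault Identification under Noise: Problem Statement

Let $\Sigma$ be the model of [1] with added noises $w$ and $v$:

$$
\begin{aligned}
x(k+1)&=Ax(k)+B[u(k)+f(k)]+Ed(k)+w(k),\\
y(k)&=Cx(k)+v(k),\qquad k\in\mathbb Z_+.
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$ is the state, $u\in\mathbb R^m$ the known input, $f\in\mathbb R^m$ the fault, $d\in\mathbb R^r$ the disturbance and $y\in\mathbb R^p$ the output. The matrix $[B\ E]$ is FCR. The initial state is unknown, and faults may be present at any time. An *estimator with delay* $\tau\ge1$ is any rule, linear or not, that computes $\hat f(k)$ from $u$ and $y$ up to time $k+\tau$.

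The noise-free state transitions form the subspace

$$\mathcal W=\{(x,Ax+Bu+Ed)\}\subseteq\mathbb R^{2n},\qquad \dim\mathcal W=\nu:=n+m+r.$$

Let $P=[P_0\ P_1]$, with blocks of $n$ columns, be the orthogonal projector onto $\mathcal W^\perp$. Let $\Theta$ be the matrix that maps $(x,Ax+Bu+Ed)$ to $u$ and vanishes on $\mathcal W^\perp$. The following normalisation can always be met by changing the units of the inputs and outputs.

**Assumption 1.** $\|C\|\le1$ and $\|\Theta\|\le1$.

Every trajectory of (1) then satisfies

$$
\begin{aligned}
\|P(x(k),x(k+1))\|&\le\|w(k)\|,\\
\|\Theta(x(k),x(k+1))-u(k)-f(k)\|&\le\|w(k)\|.
\end{aligned}\tag{2}
$$

For $\lambda\in[0,1]$, define the *margin* $\delta_\lambda\ge0$ by

$$
\delta_\lambda^2=\min\big\{\|P(b\xi,a\xi)\|^2+\|C\xi\|^2\big\}.\tag{3}
$$

The minimum is over unit vectors $\xi\in\mathbb C^n$ and $(a,b)\in\mathbb C^2$ with $|a|\ge\lambda|b|$. Clearly $\delta_0\le\delta_\lambda\le\delta_1$.

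**Proposition 1.** *The following statements are equivalent:*

*i) $\delta_\lambda>0$;*

*ii) $\operatorname{rank}[CB\ \ CE]=m+r$, and $\begin{bmatrix}zI-A&-B&-E\\ C&0&0\end{bmatrix}$ is FCR for every $z\in\mathbb C$ with $|z|\ge\lambda$.*

*Proof.* The margin vanishes if and only if $C\xi=0$ and $(aI-bA)\xi\in\operatorname{Im}[B\ E]$ for some $\xi$ and $(a,b)$ allowed in (3). Recall that $[B\ E]$ is FCR. A solution with $b=0$ exists exactly when $C[B\ E]$ is not FCR. A solution with $b\ne0$ exists exactly when the matrix in ii) loses rank at $z=a/b$. ∎

Thus $\delta_1>0$ means that $(A,[B\ E],C)$ is strong\* detectable [15]. The condition $\delta_0>0$ also excludes stable invariant zeros, and it implies the solvability conditions of [1]. Those conditions involve only the zeros of $(A,E,C)$, which suffices when there is no noise and the run starts with a fault-free interval. Here the remaining zeros $z$ of $(A,[B\ E],C)$ matter too, since each gives a fault that evolves like $z^k$ and produces no output.

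We address two problems:

- i) Given $\delta_0^2\ge1/N$ and exact data, find the best worst-case noise gain with delay $\tau$, with no bound on states, faults or disturbances.
- ii) Given only $\delta_1^2\ge1/N$ and noisy data, find the best worst-case error with delay $\tau$, for bounded states.

Both answers involve the same function. With $H$ the binary entropy in nats, set

$$
\phi(t)=\frac N2\Big[\ln2-H\Big(\frac12-\frac tN\Big)\Big]=\frac N2\sum_{j\ge1}\frac{(2t/N)^{2j}}{2j(2j-1)},\qquad 0\le t\le \frac N2 .
$$

Extend $\phi$ by $0$ for $t<0$ and by $\frac N2\ln2$ for $t>N/2$. The series shows that

$$
t^2/N\le\phi(t)\le(2\ln2)\,t^2/N,\qquad 0\le t\le N/2.\tag{4}
$$

The standard entropy bounds on binomial coefficients [16] read

$$
\frac{e^{-2\phi(|N/2-i|)}}{N+1}\le2^{-N}\binom Ni\le e^{-2\phi(|N/2-i|)},\qquad 0\le i\le N.\tag{5}
$$

Since $\phi$ is convex on $(-\infty,N/2]$, its increment over any unit interval is at most $\frac N2H(1/N)\le\frac12\ln(eN)$. Hence

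$$
e^{\phi(t+1)}\asymp e^{\phi(t)}\qquad\text{for all }t\in\mathbb R.\tag{6}
$$

For $\varepsilon\in(0,1]$, define the *critical delay* $\tau^*\in[0,N/2]$ and the integer $l^*$ by

$$
\phi(\tau^*)=\min\Big\{\ln\frac1\varepsilon,\ \frac N2\ln2\Big\},\qquad l^*=\Big\lceil \frac N2-\tau^*\Big\rceil .\tag{7}
$$

## III. Model-Based Approach

### A. A weighted least squares filter

For $\lambda\in[0,1)$ and $i\ge0$, define the weights

$$
\pi_i=\Big[(N+1)\int_0^{\lambda^{-2}}\frac{s^i\,ds}{(1+s)^{N+2}}\Big]^{-1},\qquad \omega_i=\min\{\pi_i,\pi_{i+1}\},\tag{8}
$$

and set $\omega_{-1}=0$. For $\lambda=0$ the integral is a beta integral, so $\pi_i=\binom Ni$, which is zero for $i>N$. For every $\lambda$ we have $\pi_i\ge\binom Ni$.

In view of Section IV, we allow the filter to use an orthogonal projector $\hat P$ and matrices $\hat C,\hat\Theta$ such that

$$
\|\hat P-P\|\le\varepsilon,\qquad\|\hat C-C\|\le\sqrt2\,\varepsilon,\qquad\|\hat\Theta-\Theta\|\le3\varepsilon.\tag{9}
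$$

The exact model corresponds to $\varepsilon=0$. Let $\hat\delta_\lambda$ be the margin (3) of $(\hat P,\hat C)$.

Fix integers $l\ge0$ and $L\ge l+\tau$, with $L=N$ if $\lambda=0$. To estimate $f(k)$, associate with each $i\in\{l,\dots,L\}$ the time $t_i=k+\tau+l-i$ and an unknown $\chi_i\in\mathbb R^n$. Set $\chi_i=0$ for all other $i$. Let $\hat\chi$ minimise

$$
J(\chi)=\sum_{i\ge0}\omega_i\|\hat P(\chi_{i+1},\chi_i)\|^2+\sum_{i=l}^L\pi_i\|\hat C\chi_i-y(t_i)\|^2,\tag{10}
$$

and put

$$
\hat f(k)=\hat\Theta(\hat\chi_{l+\tau},\hat\chi_{l+\tau-1})-u(k).\tag{11}
$$

**Proposition 2.** *Suppose that Assumption 1 and (9) hold, and that*

$$\eta:=\frac{(N+1)\hat\delta_\lambda^2-1}{N+2}>0.$$

*Then (10)–(11) define a linear time-invariant finite impulse response (FIR) filter with delay $\tau$. Let $k\ge L$, and suppose that $\|w\|,\|v\|\le\rho$ and $\|x\|\le R$ on $[t_L,t_l]$. Then, with $\rho_1=\rho+\sqrt2\,\varepsilon R$,*

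$$
\|\hat f(k)-f(k)\|\le3\rho_1+(1+3\varepsilon)\left[\frac{2\rho_1^2\sum_{i\ge0}\pi_i+(\omega_{l-1}+\omega_L)R^2}{\eta\,\omega_{l+\tau-1}}\right]^{1/2}.\tag{12}
$$

*Proof.* Let $Q$ be the quadratic part of $J$. By Lemma 10 in the Appendix, $Q(e)\ge\eta\sum_i\pi_i\|e_i\|^2$. So the minimiser is unique and is a fixed linear function of the outputs in the window.

Take $\chi_i=x(t_i)$ for $l\le i\le L$, and let $e=\hat\chi-\chi$. Since $J(\chi)=J(\hat\chi)+Q(e)$, we have

$$\eta\,\omega_{l+\tau-1}\|(e_{l+\tau},e_{l+\tau-1})\|^2\le Q(e)\le J(\chi).$$

By (2) and (9), each norm in the first sum of (10) with $l\le i<L$ is at most $\rho_1$. So is each norm in the second sum. The two boundary terms contribute at most $(\omega_{l-1}+\omega_L)R^2$. Thus $J(\chi)$ is bounded by the numerator in (12).

Finally, with $X=(x(k),x(k+1))$,

$$\hat f(k)-f(k)=\hat\Theta(e_{l+\tau},e_{l+\tau-1})+(\hat\Theta-\Theta)X+[\Theta X-u(k)-f(k)].$$

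Here $\|\hat\Theta\|\le1+3\varepsilon$, and the last two terms have total norm at most $3\sqrt2\,\varepsilon R+\rho\le3\rho_1$. ∎

### B. A worst-case plant

**Proposition 3.** *There is a plant $\Sigma_N$ satisfying Assumption 1, with $A^2=0$ and $\delta_0^2\ge1/N$, that has the following property. For all $\varepsilon\in(0,1]$, $\tau\ge1$ and $k\ge N$, it has a trajectory with $x(0)$, $u$, $d$ and $w$ all zero such that:*

*i) $\|x(t)\|\le1$ and $\|v(t)\|\le\varepsilon$ for all $t$;*

*ii) $y(t)=0$ for all $t\le k+\tau$;*

*iii) $\|f(k)\|\succeq\varepsilon\, e^{\phi(\tau^*-\tau)}$, and at most one actuator is faulty at each time.*

*Proof.* **The plant.** Set $M=N-5$, $q=M+1$ and $h=\lfloor M/2\rfloor$. The state is $x=(\alpha,\zeta,o)$, where $\alpha$ has entries indexed by $0,\dots,M$, $\zeta$ has entries indexed by $0,\dots,q$, and $o$ is scalar. For $0\le\beta\le1/\sqrt2$, let $\Sigma_N^\beta$ have the noise-free equations

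$$
\begin{aligned}
\alpha^+&=u+f,\qquad o^+=d,\qquad y=(\zeta,o),\\
\zeta_i^+&=\sqrt i\,(u+f)_{i-1}-\sqrt{q-i}\,\alpha_i-\beta\,\mathbb 1_{\{i=h+1\}}\,o,\qquad 0\le i\le q .
\end{aligned}
$$

Entries with out-of-range indices have zero coefficients. We take $\Sigma_N=\Sigma_N^0$; the other values of $\beta$ are used in Remark 8. Clearly $A^2=0$. Assumption 1 holds because $C$ and the restriction of $\Theta$ to $\mathcal W$ select coordinates.

**Its margin.** The space $\mathcal W$ is the common kernel of the $q+1$ functionals

$$\zeta_i^+-\sqrt i\,\alpha^+_{i-1}+\sqrt{q-i}\,\alpha_i+\beta\,\mathbb 1_{\{i=h+1\}}\,o.$$

They involve disjoint sets of variables, so they are orthogonal. Their squared norms are at most $q+1+\beta^2$. For $\xi=(\alpha,\zeta,o)$ and a unit vector $(a,b)$, their values at $(b\xi,a\xi)$ form the vector

$$\psi=a\zeta-S\alpha+\beta b\,o\,\mathbf e_{h+1},\qquad (S\alpha)_i=a\sqrt i\,\alpha_{i-1}-b\sqrt{q-i}\,\alpha_i .$$

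Expanding the squares gives

$$\|S\alpha\|^2=\|\alpha\|^2+\sum_{i=1}^M\big|\bar b\sqrt{q-i}\,\alpha_{i-1}-\bar a\sqrt i\,\alpha_i\big|^2 .$$

Hence $\|\alpha\|\le\|S\alpha\|\le\|\psi\|+\|\zeta\|+\beta|o|$. The quantity minimised in (3) is at least

$$D=\frac{\|\psi\|^2}{q+1+\beta^2}+\|\zeta\|^2+|o|^2.$$

By Cauchy–Schwarz, $\|\alpha\|^2\le(q+2+2\beta^2)D$. Therefore $\|\xi\|^2\le(q+4)D=ND$, which proves $\delta_0^2\ge1/N$.

**A travelling fault.** Let $\gamma_i=\gamma\binom Mi^{-1/2}$ with $\gamma>0$. Choose indices $0\le j_0\le j_1\le M$ and a starting time $t_0\ge0$. Apply to $\Sigma_N$, from rest, the fault

$$
f(t_0+j_1-i)=\gamma_i\mathbf e_i\quad(j_0\le i\le j_1),\qquad f=0\text{ at all other times}.\tag{13}
$$

Since $\sqrt i\,\gamma_{i-1}=\sqrt{q-i}\,\gamma_i$, consecutive contributions to $\zeta$ cancel. So $\zeta$ is nonzero at only two times:

$$
\begin{aligned}
\zeta(t_0+1)&=\sqrt{j_1+1}\,\gamma_{j_1}\mathbf e_{j_1+1},\\
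\zeta(t_0+j_1-j_0+2)&=-\sqrt{q-j_0}\,\gamma_{j_0}\mathbf e_{j_0}.
\end{aligned}\tag{14}
$$

Take $j_1=h$, and let $\rho=\sqrt{h+1}\,\gamma_h$ be the size of the first pulse in (14). For $i\le h$ we have $\binom Mi\le\binom Ni\le32\binom Mi$, and also $N/2-h\le3$. So (5) and (6) give

$$
\frac{\gamma_i}{\rho}=\left[\frac{\binom Mh}{(h+1)\binom Mi}\right]^{1/2}\asymp e^{\phi(N/2-i)},\qquad 0\le i\le h.\tag{15}
$$

**Choice of parameters.** Put $i^*=l^*+\tau-1$. By (7), $N/2-i^*>\tau^*-\tau$.

Suppose first that $i^*\le h$. Take $j_0=l^*$ and $t_0=k-h+i^*$. Then $\|f(k)\|=\gamma_{i^*}$, and the second pulse in (14) occurs at time $k+\tau+1$. The norm of the state never exceeds

$$\sqrt N\,\gamma_{l^*}\preceq\rho\, e^{\phi(\tau^*)}\le\rho/\varepsilon.$$

We can therefore choose $\gamma$ so that $\|x\|\le1$, $\rho\le\varepsilon$ and $\rho\succeq\varepsilon$. Let $v$ cancel the first pulse. Then i) and ii) hold, and iii) follows from (15).

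If $i^*>h$, then $\tau^*-\tau<3$, so $e^{\phi(\tau^*-\tau)}\preceq1$. The isolated fault $f(k)=\varepsilon N^{-1/2}\mathbf e_0$ produces states of norm at most $\varepsilon$. Let $v$ cancel its whole output. ∎

### C. Dead-beat fault identification

The two propositions together solve problem i).

**Theorem 4.** *Let $\tau\ge1$, $\tau'=\min\{\tau,\lfloor N/2\rfloor\}$ and*

$$
G=3+(N+1)\left[\frac{2^{N+1}}{\binom N{\tau'-1}}\right]^{1/2}\asymp e^{\phi(N/2-\tau)}.\tag{16}
$$

*i) Every plant satisfying Assumption 1 and $\delta_0^2\ge1/N$ has a linear filter with delay $\tau$, reading $N+1$ consecutive outputs, such that*

$$\|\hat f(k)-f(k)\|\le G\rho\qquad\text{for all }k\ge N$$

*whenever $\|w\|,\|v\|\le\rho$ at all times. This holds for all $x(0)$, $u$, $f$ and $d$. In particular, the filter is dead-beat.*

*ii) On $\Sigma_N$, for all $\rho>0$ and $k\ge N$, every estimator with delay $\tau$ has $\|\hat f(k)-f(k)\|\succeq G\rho$ on some trajectory with $\|w\|,\|v\|\le\rho$.*

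*iii) On $\Sigma_N$, for $k\ge N$, the input and fewer than $N-4$ consecutive noise-free outputs do not determine $f(k)$.*

*Proof.* The equivalence in (16) follows from (5) and (6).

i) Apply Proposition 2 with $\varepsilon=\lambda=l=0$, $L=N$ and delay $\tau'$. Then $\omega_{-1}=\omega_N=0$, so $R$ drops out of (12). Moreover, $\sum_i\pi_i=2^N$, $\omega_{\tau'-1}=\binom N{\tau'-1}$ and $\eta\ge(N+1)^{-2}$.

ii) Apply Proposition 3 with $\varepsilon=2^{-N/2}$, so that $\tau^*=N/2$. Multiply the trajectory by $\rho/\varepsilon$ and by $-\rho/\varepsilon$. The two resulting trajectories have opposite faults and the same observations up to time $k+\tau$. On one of them the error is at least $\|f(k)\|$.

iii) Let the window start at $t_a$ and contain at most $M=N-5$ samples. If it contains neither $k+1$ nor $k+2$, it misses an isolated fault at time $k$. Otherwise, use (13) with $j_0=0$, $j_1=M$ and $t_0=t_a-2$. Then $0\le t_0\le k\le t_0+M$, so $f(k)\neq0$. By (14), the output vanishes on the window. ∎

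The worst-case noise gain is thus $\asymp2^{N/2}$ for one-step identification, and $O(N^{5/4})$ with delay $\lfloor N/2\rfloor$.

## IV. Data-Driven Approach

As in [1], fault-free historical data are arranged in matrices $U_p,X_p,Y_p,X_f$. Their columns contain the input, state, output and next state of each recorded transition, from one or several experiments. The disturbance is not recorded. Set

$$Z=\begin{bmatrix}X_p\\X_f\end{bmatrix},\qquad s_*=\min\{\sigma_\nu(Z),\sigma_n(X_p)\}.$$

**Assumption 2 ($\varepsilon$-accurate data).** The dimension $r$ is known and $s_*>0$. There exist matrices $\bar U_p,\bar X_p,\bar Y_p,\bar X_f,D_p$ with

$$\bar X_f=A\bar X_p+B\bar U_p+ED_p,\qquad\bar Y_p=C\bar X_p,$$

such that the matrix obtained by stacking $U_p-\bar U_p$, $X_p-\bar X_p$, $Y_p-\bar Y_p$ and $X_f-\bar X_f$ has norm at most $\varepsilon s_*$.

This covers both process noise and measurement noise. Since $s_*$ is computed from the recorded data, any bound on the noise yields a valid $\varepsilon$.

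For $\varepsilon=0$, Assumption 2 is equivalent to the excitation assumption of [1]. In that case the factorisations used in [1] turn Proposition 1 into a rank test: $\delta_\lambda>0$ if and only if

$$\operatorname{rank}\begin{bmatrix}X_p\\CX_f\end{bmatrix}=\nu\quad\text{and}\quad\operatorname{rank}\begin{bmatrix}zX_p-X_f\\Y_p\end{bmatrix}=\nu\ \text{ for all }|z|\ge\lambda .$$

Unlike these ranks, the margin is stable under noise. Let $Z_\nu$ be the singular value decomposition of $Z$ truncated at rank $\nu$, and define

$$
\hat P=I-Z_\nu Z_\nu^\dagger,\qquad\hat C=Y_pX_p^\dagger,\qquad\hat\Theta=U_pZ_\nu^\dagger.\tag{17}
$$

**Proposition 5.** *Under Assumptions 1 and 2, the matrices (17) satisfy (9), and $|\hat\delta_\lambda-\delta_\lambda|\le2\varepsilon$ for every $\lambda\in[0,1]$.*

*Proof.* Let $\bar Z$ be the stack of $\bar X_p$ and $\bar X_f$. Then $P\bar Z=0$ and $\Theta\bar Z=\bar U_p$. Hence

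$$\|PZ\|\le\varepsilon s_*,\qquad \|Y_p-CX_p\|\le\sqrt2\,\varepsilon s_*,\qquad\|U_p-\Theta Z\|\le\sqrt2\,\varepsilon s_* .$$

Both $Z_\nu^\dagger$ and $X_p^\dagger$ have norm at most $1/s_*$. Also, $ZZ_\nu^\dagger=I-\hat P$ and $X_pX_p^\dagger=I$. Orthogonal projectors of equal rank satisfy $\|P-\hat P\|=\|P(I-\hat P)\|$ [17]. So (9) follows from the identities

$$
\begin{aligned}
P(I-\hat P)&=PZZ_\nu^\dagger,\\
\hat C-C&=(Y_p-CX_p)X_p^\dagger,\\
\hat\Theta-\Theta&=(U_p-\Theta Z)Z_\nu^\dagger+\Theta(P-\hat P).
\end{aligned}
$$

Replacing $(P,C)$ by $(\hat P,\hat C)$ moves the vector $(P(b\xi,a\xi),C\xi)$ in (3) by at most $\sqrt3\,\varepsilon$. This gives the last claim. ∎

In particular, $\hat\delta_\lambda>2\varepsilon$ certifies that $\delta_\lambda>0$, and this check succeeds whenever $\varepsilon<\delta_\lambda/4$. With exact data, (17) yields the filter of Theorem 4. With noisy data we use the following procedure.

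---

**Algorithm 1. Design of the fault filter from noisy data**

**Input:** $r,U_p,X_p,Y_p,X_f$ and $N,\varepsilon,\tau$.

**Output:** a FIR filter and an error bound.

1. Compute $\hat P,\hat C,\hat\Theta$ from (17).
2. Set $g=N^{-3/2}/8$, $\lambda=(1+g)^{-1/2}$ and $L=\lceil64N^{3/2}\ln(1/\varepsilon)\rceil$. In the *short-window version*, set $\lambda=0$ and $L=N$ instead.
3. If $(N+1)\hat\delta_\lambda^2\le1$, stop: the margin is too small for this $N$.
4. Return the filter (10)–(11) with $l=l^*$ and delay $\tau'=\min\{\tau,\lfloor N/2\rfloor-l^*\}$, together with the bound (12).

---

The margin in Step 3 is the minimum over $(a,b)$ of a smallest singular value that is 1-Lipschitz in $(a,b)$. It can therefore be computed to any accuracy by gridding.

We can now solve problem ii). Call a trajectory *admissible* if $\|x\|\le1$ and $\|w\|,\|v\|\le\varepsilon$ at all times.

**Theorem 6.** *Let $N\ge8$, $0<\varepsilon\le N^{-3/2}/32$ and $\tau\ge1$, and set*

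$$\Gamma=\varepsilon\,e^{\phi(\tau^*-\tau)}.$$

*i) Suppose that Assumptions 1 and 2 hold and $\delta_1^2\ge1/N$. Then Algorithm 1 returns a filter with delay at most $\tau$ such that*

$$\|\hat f(k)-f(k)\|\preceq\Gamma$$

*for every admissible trajectory and every $k\ge L$. If $\delta_0^2\ge1/N$, the same holds for the short-window version.*

*ii) The plant $\Sigma_N$ satisfies $\delta_1^2\ge\delta_0^2\ge1/N$. On this plant, for every $k\ge N$, every estimator with delay $\tau$ has*

$$\|\hat f(k)-f(k)\|\succeq\Gamma$$

*on some admissible trajectory, even if the estimator is nonlinear and uses the exact model.*

*Proof.* i) We bound each ingredient of (12), taking $R=1$ and $\rho=\varepsilon$, so that $\rho_1\le3\varepsilon$.

**The margin.** Let $(a,b)$ be a unit vector with $\lambda|b|\le|a|<|b|$. Replacing both moduli by $1/\sqrt2$, without changing the phases, moves it by at most $\arctan1-\arctan\lambda\le1-\lambda$. Since $\|P\|\le1$, we get $\delta_\lambda\ge\delta_1-(1-\lambda)\ge N^{-1/2}-g/2$. In the short-window version, $\delta_\lambda=\delta_0\ge N^{-1/2}$ directly. In both cases, Proposition 5 gives

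$$\hat\delta_\lambda\ge N^{-1/2}-\frac g2-2\varepsilon\ge N^{-1/2}\Big(1-\frac1{8N}\Big).$$

Therefore

$$(N+1)\hat\delta_\lambda^2\ge\Big(1+\frac1N\Big)\Big(1-\frac1{4N}\Big)\ge1+\frac1{2N}.$$

The algorithm passes Step 3, and $\eta\ge1/(2N(N+2))$.

**The total weight and the old end of the window.** In the short-window version, $\sum_i\pi_i=2^N$ and $\omega_L=0$. Otherwise, restrict the integral in (8) to $[1+g/2,1+g]$ and use $(2+g)^{N+2}\le2^{N+3}$. This gives

$$\pi_i\le\frac{2^{N+4}}{(N+1)g}\,(1+g/2)^{-i}.$$

Also, $(1+g/2)^{-L}\le e^{-gL/4}\le\varepsilon^2$. So, in both versions,

$$\sum_i\pi_i\preceq2^N,\qquad\omega_L\preceq2^N\varepsilon^2 .$$

**The recent end of the window.** For $i\le N/2$, the substitution $s\mapsto1/s$ shows that

$$\int_1^\infty\frac{s^i\,ds}{(1+s)^{N+2}}=\int_0^1\frac{s^{N-i}\,ds}{(1+s)^{N+2}}\le\int_0^1\frac{s^{i}\,ds}{(1+s)^{N+2}}.$$

Hence $\pi_i\le2\binom Ni$ for these $i$. If $l^*=0$, then $\omega_{l^*-1}=0$. If $l^*\ge1$, then $\tau^*<N/2$, so $\phi(\tau^*)=\ln(1/\varepsilon)$. Since $N/2-(l^*-1)>\tau^*$, (5) gives

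$$\omega_{l^*-1}\le2^{N+1}\varepsilon^2.$$

**The weight at the fault time.** By (4) and (7), $\tau^*\ge4$, so $\tau'\ge1$. Put $i=l^*+\tau'-1$. Since $i+1\le N/2$, we have $\omega_i\ge\binom Ni$. Moreover,

$$0\le N/2-i\le\max\{\tau^*-\tau+1,\ 3/2\}.$$

By (5) and (6), $\omega_i\succeq2^Ne^{-2\phi(\tau^*-\tau)}$.

The numerator in (12) is thus $\preceq2^N\varepsilon^2$, and the denominator is $\succeq2^Ne^{-2\phi(\tau^*-\tau)}$. This proves i).

ii) The trajectory of Proposition 3 and its negative are admissible and give the same observations up to time $k+\tau$. On one of them the error is at least $\|f(k)\|\succeq\Gamma$. ∎

**Remark 7.** Theorem 6 has three regimes of particular interest.

- If $\tau\ge\tau^*$, then $\Gamma=\varepsilon$. By (4), this holds as soon as $\tau\ge\min\{\sqrt{N\ln(1/\varepsilon)},\,N/2\}$.
- If $\tau=1$, then $\Gamma\asymp\min\{1,2^{N/2}\varepsilon\}$.
- Let $N\to\infty$ with $\ln N\ll\ln(1/\varepsilon)\ll N$ and $\tau/\tau^*\to\vartheta\in[0,1]$. Then the optimal worst-case error is $\varepsilon^{\vartheta(2-\vartheta)+o(1)}$. Half the critical delay gives three quarters of the attainable digits.

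The theorem also quantifies the threshold mechanism suggested in [1]. Let $\bar e$ be the bound (12), and raise an alarm when $\|\hat f(k)\|>\bar e$. On admissible trajectories there are no false alarms, and every fault with $\|f(k)\|>2\bar e$ is flagged by time $k+\tau$. Conversely, the trajectory of Proposition 3 cannot be distinguished from the zero trajectory by that time. So $\Gamma$ is also, up to polynomial factors, the worst-case size above which detection within $\tau$ steps can be guaranteed.

**Remark 8.** Errors in the historical data alone can defeat one-step identification. Take (13) with $j_1=h$, $j_0=0$, $t_0=k-h\ge1$ and $\gamma_0=N^{-1/2}$. Set $\beta=\sqrt{h+1}\,\gamma_h$, so that $\beta\le1/\sqrt2$ and $\beta\preceq2^{-N/2}$. Let $d$ be a unit pulse at time $t_0-1$.

In $\Sigma_N^\beta$, this disturbance cancels the first pulse in (14). Hence the faulty plant $\Sigma_N^\beta$ and the fault-free plant $\Sigma_N^0$ have the same noise-free outputs up to time $k+1$, and both states are bounded by one.

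Exact data from $\Sigma_N^0$ with $s_*>0$ are $(\beta\|X_p\|/s_*)$-accurate for $\Sigma_N^\beta$. If the columns of $Z$ form an orthonormal basis of $\mathcal W$, then $\|X_p\|/s_*\le\sqrt{1+\|A\|^2}\le\sqrt N$. Thus data of accuracy $\preceq2^{-N/2}$ can be compatible with both plants. Any one-step estimator designed from these data errs by at least $1/(2\sqrt N)$ on one of the two.

**Example 9.** Take $N=105$. The plant $\Sigma_{105}$ has $204$ states, $A^2=0$ and $\delta_0>0.097$, so it satisfies the solvability conditions of [1]. In the setting of Theorem 4, formula (15) with $i=\tau-1$ gives these lower bounds on the noise gain of every estimator.

| Delay $\tau$ | 1 | 11 | 21 |
|---|---|---|---|
| Noise gain exceeds | $4\cdot10^{13}$ | $10^{7}$ | $1900$ |

With delay $52$, (16) gives a dead-beat filter with noise gain below $560$. The same guarantee holds for every normalised plant with $\delta_0^2\ge1/105$, whatever its size.

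## V. Concluding Remarks

The margin of a data-based rank test determines, up to polynomial factors, the best worst-case accuracy of fault identification at every delay. A linear filter built from noisy data reaches this accuracy. In the worst case, neither nonlinear processing nor exact knowledge of the model improves on it by more than a polynomial factor.

The results have limits. They are worst-case statements, and a particular plant may behave much better. The polynomial gap between the bounds has not been optimised, so Theorem 6 is informative only when $\varepsilon$ is below a fixed power of the margin. The margin depends on the state coordinates and on the chosen units. As in [1], we use state measurements in the historical data and require $[CB\ CE]$ to be FCR. Closing the polynomial gap, and treating input/output data or higher relative degrees, are not addressed here.

## Appendix

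**Lemma 10.** *Let $P=[P_0\ P_1]$ be any orthogonal projector on $\mathbb R^{2n}$, let $C\in\mathbb R^{p\times n}$, and let $\lambda\in[0,1)$. Define $\delta_\lambda$ by (3) and $\pi_i,\omega_i$ by (8). Every finitely supported sequence $e_0,e_1,\ldots$ in $\mathbb R^n$ satisfies*

$$
\sum_{i\ge0}\omega_i\|P(e_{i+1},e_i)\|^2+\sum_{i\ge0}\pi_i\|Ce_i\|^2\ \ge\ \frac{(N+1)\delta_\lambda^2-1}{N+2}\sum_{i\ge0}\pi_i\|e_i\|^2 .
$$

*Proof.* It suffices to treat $\lambda>0$. The case $\lambda=0$ follows by letting $\lambda\downarrow0$, since the weights converge and $\delta_\lambda\ge\delta_0$.

**A measure on a disc.** Set $\Lambda=\lambda^{-2}$. On the disc $|c|^2\le\Lambda$, let $\mu$ be the rotation-invariant measure under which $s=|c|^2$ has density $(N+1)(1+s)^{-N-2}$. Then $\int s^i\,d\mu=1/\pi_i$. Define

$$\xi(c)=\sum_i\pi_i\,\bar c^{\,i}e_i.$$

Distinct powers of $\bar c$ are orthogonal. So, for every matrix $V$ with $n$ columns,

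$$
\int\|V\xi\|^2d\mu=\sum_i\pi_i\|Ve_i\|^2.\tag{18}
$$

Put

$$\mathcal I=\int\frac{\|cP_0\xi+P_1\xi\|^2}{1+s}\,d\mu.$$

Applying (3) with $(a,b)=(1,c)/\sqrt{1+s}$ and integrating gives

$$
\mathcal I+\sum_i\pi_i\|Ce_i\|^2\ge\delta_\lambda^2\sum_i\pi_i\|e_i\|^2.\tag{19}
$$

**An exact expression for $\mathcal I$.** For $i\ge0$, let

$$\theta_i=\pi_i\int\frac{s^{i+1}}{1+s}\,d\mu\in(0,1),$$

and set $\theta_{-1}=0$. Then $\pi_i\int\frac{s^{i}}{1+s}\,d\mu=1-\theta_i$ for $i\ge0$. Consequently,

$$\tilde\omega_i:=\pi_i\pi_{i+1}\int\frac{s^{i+1}}{1+s}\,d\mu=\pi_{i+1}\theta_i=\pi_i(1-\theta_{i+1})\le\omega_i .$$

By rotation invariance, the only cross terms that survive in $\mathcal I$ pair $P_0e_{i+1}$ with $P_1e_i$. Hence

$$
\begin{aligned}
\mathcal I&=\sum_i\Big[\pi_i\theta_i\|P_0e_i\|^2+\pi_i(1-\theta_i)\|P_1e_i\|^2+2\tilde\omega_i(P_0e_{i+1})^\top P_1e_i\Big]\\
&=\sum_i\tilde\omega_i\|P(e_{i+1},e_i)\|^2\\
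&\quad+\sum_i\pi_i\Big[(\theta_i-\theta_{i-1})\|P_0e_i\|^2+(\theta_{i+1}-\theta_i)\|P_1e_i\|^2\Big].
\end{aligned}\tag{20}
$$

**The increments of $\theta_i$.** Integrate the derivative of $s^{i+1}(1+s)^{-N-2}$ over $[0,\Lambda]$ and multiply by $(N+1)\pi_i$. This yields

$$(i+1)-(N+2)\theta_i=\kappa_i,\qquad\kappa_i:=\frac{(N+1)\,\pi_i\Lambda^{i+1}}{(1+\Lambda)^{N+2}}.$$

Since $s\le\Lambda$ on the disc, $1/\pi_{i+1}\le\Lambda/\pi_i$. Thus $0\le\kappa_0\le\kappa_1\le\cdots$, and

$$
\theta_i-\theta_{i-1}\le\frac1{N+2}\qquad\text{for all }i\ge0.\tag{21}
$$

**Conclusion.** At every point of the disc,

$$\|P_0\xi\|^2+\|P_1\xi\|^2=\frac{\|cP_0\xi+P_1\xi\|^2}{1+s}+\frac{\|P(\xi,-\bar c\,\xi)\|^2}{1+s}.$$

The last term is at most $\|\xi\|^2$, because $\|P\|\le1$. By (18),

$$\sum_i\pi_i\big(\|P_0e_i\|^2+\|P_1e_i\|^2\big)\le\mathcal I+\sum_i\pi_i\|e_i\|^2.$$

Substituting this bound and (21) into (20) gives

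$$\frac{N+1}{N+2}\,\mathcal I\le\sum_i\omega_i\|P(e_{i+1},e_i)\|^2+\frac1{N+2}\sum_i\pi_i\|e_i\|^2 .$$

Multiplying (19) by $(N+1)/(N+2)$ and using this inequality proves the lemma. ∎

## References

[1] G. Fattore and M. E. Valcher, "A data-driven approach to UIO-based fault diagnosis," arXiv:2404.06158, 2024.

[2] S. X. Ding, *Data-driven Design of Fault Diagnosis and Fault-tolerant Control Systems*. Springer, 2014.

[3] M. S. Turan and G. Ferrari-Trecate, "Data-driven unknown-input observers and state estimation," *IEEE Control Systems Letters*, vol. 6, 2022.

[4] G. Disarò and M. E. Valcher, "On the equivalence of model-based and data-driven approaches to the design of unknown-input observers," *IEEE Transactions on Automatic Control*, vol. 70, 2025.

[5] J. Eising and H. L. Trentelman, "Informativity of noisy data for structural properties of linear systems," arXiv:2010.15564, 2020.

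[6] E. Breukelman, T. Shinohara, J. Lee and H. Sandberg, "Data-driven unknown input reconstruction for MIMO systems with convergence guarantees," arXiv:2604.08018, 2026.

[7] A. Bharti and D. Pal, "Data-driven design of deadbeat observers for higher-order LTI systems," arXiv:2610.08404, 2026.

[8] Y. Wan, T. Keviczky, M. Verhaegen and F. Gustafsson, "Data-driven robust receding horizon fault estimation," *Automatica*, vol. 71, 2016.

[9] E. Naderi and K. Khorasani, "Inversion-based output tracking and unknown input reconstruction of square discrete-time linear systems," *Automatica*, vol. 95, 2018.

[10] R. Eising, "Between controllable and uncontrollable," *Systems & Control Letters*, vol. 4, 1984.

[11] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120, 2021.

[12] D. G. Quillen, "On the representation of Hermitian forms as sums of squares," *Inventiones Mathematicae*, vol. 5, 1968.

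[13] M. Navascués, M. Owari and M. B. Plenio, "The power of symmetric extensions for entanglement detection," arXiv:0906.2731, 2009.

[14] B. Beauzamy, E. Bombieri, P. Enflo and H. L. Montgomery, "Products of polynomials in many variables," *Journal of Number Theory*, vol. 36, 1990.

[15] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra and its Applications*, vol. 50, 1983.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006, Section 11.1.

[17] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed. Johns Hopkins University Press, 2013, Section 2.5.
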